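# A Short Proof of the Time-lag Theorem for Differentiated Fixed Point Iterations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Griewank and Kressner showed that, after $k$ steps of a differentiated fixed point iteration, the errors in the first and second derivatives exceed the error in the state by factors of order $k$ and $k^2$. Their theorem concerns the linearized recurrences and requires simple nonzero dominant eigenvalues together with nondegenerate couplings and starting vector. We derive it from one elementary lemma on resonant forcing, applied three times. The block Jacobian is never transformed, and real and complex eigenvalues are treated alike. The argument gives the leading term of each error and also covers nonlinear contractions with Lipschitz continuous second derivatives. Examples show that two of the coupling conditions printed in the original second order statement must be amended. The third can be dropped.

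**KEYWORDS:** fixed point iteration, adjoint, time-lag, linear recurrence, resonance

## 1. Introduction and Assumptions

In piggy-back optimization a state $y\in\mathbb R^n$ is computed from a design $u\in\mathbb R^m$ by iterating a map $G(y,u)$, and the derivatives needed to minimize a scalar objective $f(y,u)$ are iterated alongside it. We fix $u$ and a direction $\dot u$, suppress the argument $u$, and write gradients as columns. With $N(y,\bar y)\equiv\bar y^TG(y)+f(y)$, the state, adjoint, tangent and second order adjoint are updated by

$$
\begin{aligned}
y_{k+1}&=G(y_k),\\
\bar y_{k+1}&=N_y(y_k,\bar y_k)=G_y(y_k)^T\bar y_k+f_y(y_k),\\
\dot y_{k+1}&=G_y(y_k)\dot y_k+G_u(y_k)\dot u,\\
\dot{\bar y}_{k+1}&=G_y(y_k)^T\dot{\bar y}_k+N_{yy}(y_k,\bar y_k)\dot y_k+N_{yu}(y_k,\bar y_k)\dot u .
\end{aligned}\tag{1}
$$

We make two assumptions, both taken from Griewank and Kressner [7].

**(H1)** $G$ and $f$ have locally Lipschitz second derivatives, and $G$ is a contraction in $y$, with constant $q<1$ and fixed point $y_*$. The norm comes from an inner product, and we choose coordinates in which it is Euclidean.

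**(H2)** The matrix $A\equiv G_y(y_*)$ has spectral radius $0<\rho<1$, and its eigenvalues $\lambda_1,\dots,\lambda_r$ of modulus $\rho$ are simple.

Choose possibly complex eigenvectors with $Ax_i=\lambda_ix_i$, $A^Tw_i=\lambda_iw_i$ and $w_i^Tx_i=1$. The superscript $T$ never includes conjugation. The matrices $x_iw_i^T$ are the spectral projectors for the $\lambda_i$, and all other eigenvalues are smaller in modulus. Hence, as in the power method,

$$
A^k=\sum_i\lambda_i^k\,x_iw_i^T+O(\theta^k)\qquad\text{for some }\theta\in[\rho^2,\rho).\tag{2}
$$

We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

Convergence of differentiated iterations was studied in [5], [2] and [6]. The time-lag was described in [8] and [7]. The main result of [7], contained in its Lemmas A.1 and A.2, concerns the linearization of (1). It states that under (H2) and certain nondegeneracy conditions the four errors have the exact orders $\rho^k$, $k\rho^k$, $k\rho^k$ and $k^2\rho^k$. The proof separates real from complex eigenvalues, decouples the block Jacobian by similarity transformations and Sylvester equations, and computes powers of the reduced matrices.

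Later work contains short proofs of the upper bound $O(kq^k)$ for first derivatives, see [10] and its references. There is also an exact error formula for quadratic problems whose Hessian commutes with its parameter derivative [11]. We know of no other proof of the two-sided estimates in the generality of [7].

Our proof treats the equations one at a time. Each derivative error obeys a recurrence with matrix $A$ or $A^T$, forced by the preceding errors. Such a recurrence projects a resonant forcing term onto the eigenvector and raises its power of $k$ by one. The ingredients are classical: the method of undetermined coefficients [3], and the splitting into an eigenvector and an element of the range of $\lambda I-A$ that underlies the mean ergodic theorem [9]. For related growth laws of nonnegative block triangular matrices see [4].

**The complete proof of the theorem of [7] is in Appendix A, which uses only (H2) and (2).** The theorem is stated there as Theorem A.3. Its bounds hold for all large indices, and two coupling conditions in its second order part are amended. Section 5 shows that neither qualification can be avoided. Sections 2–4 are additional: they carry the result over to the nonlinear iteration (1).

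## 2. Piggy-Back Convergence and the State Error

Assume (H1) and (H2). Taken in order, each of the last three equations of (1) has the form $z_{k+1}=M_kz_k+b_k$ with $\|M_k\|\le q$, $M_k\to M$ and $b_k\to b$. For $z_*=(I-M)^{-1}b$ this gives $\|z_{k+1}-z_*\|\le q\|z_k-z_*\|+o(1)$, so $z_k\to z_*$. Thus all four sequences converge. We mark limits by a star and errors by $\Delta$, as in $\Delta y_k\equiv y_k-y_*$.

The state error is described by a standard argument for summable perturbations, compare [1].

**Lemma 2.1** *Under (H1) and (H2) there is a vector $\alpha\in\mathbb C^r$, depending on $y_0$, such that*

$$
\Delta y_k=\sum_i\alpha_i\lambda_i^kx_i+o(\rho^k),\qquad w_i^T\Delta y_k=\alpha_i\lambda_i^k+O(\|\Delta y_k\|^2).\tag{3}
$$

*Proof.* Write $\Delta y_{k+1}=A\Delta y_k+s_k$, where $s_k=O(\|\Delta y_k\|^2)$ and $\Delta y_k=O(q^k)$. By (2), $|v|\equiv\sup_{l\ge0}\rho^{-l}\|A^lv\|$ is a norm with $|Av|\le\rho|v|$. Hence $|\Delta y_{k+1}|\le\rho(1+cq^k)|\Delta y_k|$ for some $c$. Since $\prod_k(1+cq^k)$ converges, there is a constant $C$ with

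$$
\|s_j\|\le C\rho^{2(j-k)}\|\Delta y_k\|^2\qquad\text{for all }j\ge k\ge0.
$$

We may therefore define $\alpha_i\equiv w_i^T\big(\Delta y_0+\sum_{j\ge0}\lambda_i^{-j-1}s_j\big)$. From

$$
\Delta y_k=A^k\Delta y_0+\sum_{j<k}A^{k-1-j}s_j\tag{4}
$$

we get

$$
\alpha_i\lambda_i^k-w_i^T\Delta y_k=\sum_{j\ge k}\lambda_i^{k-1-j}w_i^Ts_j=O(\|\Delta y_k\|^2),
$$

which is the second claim. Inserting (2) into (4) gives $\Delta y_k=\sum_i(w_i^T\Delta y_k)x_i+O(k\theta^k)$. As $\Delta y_k=O(\rho^k)$, the first claim follows. □

Let the columns of $Y$ be a basis of the span of $w_1,\dots,w_r$. The genericity assumption on the orbit in [7, (10)] is $\|Y^T\Delta y_k\|/\|\Delta y_k\|\to1$. It implies $\alpha\ne0$, since otherwise this quotient would tend to zero by (3).

## 3. Time-lag of First Adjoints

Put $B\equiv N_{yy}(y_*,\bar y_*)$ and $\beta_i\equiv x_i^TBx_i$.

**Corollary 3.1** *Assume (H1), (H2) and $\alpha\ne0$. Then*

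$$
\frac{\|\Delta\bar y_k\|}{\|\Delta y_k\|}\asymp k\quad\Longleftrightarrow\quad\alpha_i\beta_i\ne0\ \text{ for some }i.
$$

*Proof.* Since $G_y(y_k)=A+O(\rho^k)$ and $\Delta\bar y_k\to0$, we have

$$
\begin{aligned}
\Delta\bar y_{k+1}&=G_y(y_k)^T\Delta\bar y_k+N_y(y_k,\bar y_*)-N_y(y_*,\bar y_*)\\
&=A^T\Delta\bar y_k+B\Delta y_k+o(\rho^k).
\end{aligned}
$$

By (3), part 1) of Lemma A.2 applies. Estimate (7) turns the expansions of $\Delta y_k$ and $\Delta\bar y_k$ into the claim. □

The condition holds in particular when all $\beta_i$ are nonzero, which gives the estimate [7, (11)].

## 4. Time-lag of Tangents and Second Order Adjoints

Let $P$ be the Jacobian at $y_*$ of the map $y\mapsto G_y(y)\dot y_*+G_u(y)\dot u$, and put $\pi_i\equiv w_i^TPx_i$.

**Corollary 4.1** *Assume (H1), (H2) and $\alpha\ne0$. Then*

$$
\begin{aligned}
\|\Delta\dot y_k\|/\|\Delta y_k\|&\asymp k&&\Longleftrightarrow\quad\alpha_i\pi_i\ne0\ \text{ for some }i,\\
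\|\Delta\dot{\bar y}_k\|/\|\Delta y_k\|&\asymp k^2&&\Longleftrightarrow\quad\alpha_i\beta_i\pi_i\ne0\ \text{ for some }i.
\end{aligned}
$$

*Proof.* The subtraction used in Section 3 now gives

$$
\Delta\dot y_{k+1}=A\Delta\dot y_k+P\Delta y_k+o(\rho^k).
$$

So part 2) of Lemma A.2 applies, and in particular $\Delta\dot y_k=O(k\rho^k)$.

All iterates are bounded. By (H1), replacing $y_k$ by $y_*$ in the last line of (1) therefore changes its right side by $O(\rho^k)$. The expression $N_{yy}(y_*,\bar y)\dot y_*+N_{yu}(y_*,\bar y)\dot u$ is affine in $\bar y$. Its linear part is the $y$-gradient of $\bar y^T(G_y\dot y_*+G_u\dot u)$ at $y_*$, namely $P^T\bar y$. Thus

$$
\Delta\dot{\bar y}_{k+1}=A^T\Delta\dot{\bar y}_k+P^T\Delta\bar y_k+N_{yy}(y_*,\bar y_k)\Delta\dot y_k+O(\rho^k).
$$

The third term equals $B\Delta\dot y_k+o(k\rho^k)$, so part 3) of Lemma A.2 applies as well. Both claims now follow from (7). □

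## 5. Examples

The following examples explain the wording of Theorem A.3, whose notation they use.

**The bounds are asymptotic.** Take $n=1$, $A=\rho$, $B=1$ and $e_0=1$. Then $\bar e_j=\rho^j\bar e_0+j\rho^{j-1}$, which vanishes at any prescribed index for a suitable $\bar e_0$. A lower bound can thus hold only beyond an index that depends on the starting vector. This restriction is left implicit in [7].

**The condition on $P$.** In our notation the coupling conditions printed in [7, Lemma A.2] are

$$
x_i^HBx_i\ne0,\qquad x_i^HHx_i\ne0,\qquad x_i^HPw_i\ne0,\tag{5}
$$

where the superscript $H$ denotes the conjugate transpose. Consider

$$
A=\frac12\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=H=I.
$$

Here $r=1$, $x_1=(1,0)^T$ and $w_1=(1,1)^T$, so (5) holds. But $Px_1=0$, and the start $e_0=x_1$, $g_0=0$ gives $g_j=0$ for all $j$. The quantity that matters is $w_i^TPx_i$.

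**The condition on $B$.** Consider

$$
A=\frac12\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad B=H=I.
$$

All left and right eigenvectors are multiples of $(1,\pm\mathrm i)^T$, so (5) holds again, while $x_i^TBx_i=0$. Since $A^T=-A$, the start $\bar e_0=0$ gives

$$
\bar e_j=\sum_{l<j}(-A)^{j-1-l}A^le_0=0\qquad\text{for all even }j.
$$

Hence $x_i^TBx_i$ cannot be replaced by $x_i^HBx_i$. Contrary to a remark in [7], positive definiteness of $B$ does not by itself force a lag when the dominant eigenvalues are complex.

## 6. Summary, Conclusion and Outlook

For simple dominant eigenvalues the time-lag comes from one step, repeated. Each equation of (1) after the first adds a factor of order $k$ and multiplies the amplitude of the $i$-th mode by a coupling number, $\beta_i$ or $\pi_i$. The second order adjoint is reached through both the adjoint and the tangent. These two routes contribute the same product $\beta_i\pi_i$, so they cannot cancel.

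Lemma A.1 holds for every power of $k$, which makes it a natural tool for higher derivatives as well. We have treated neither these nor multiple dominant eigenvalues.

## A. Linear Recurrences with Resonant Forcing

In this appendix $A$ is any real $n\times n$ matrix with the spectral properties in (H2), and $B,P,H$ are arbitrary real $n\times n$ matrices. Put

$$
\beta_i\equiv x_i^TBx_i,\qquad\pi_i\equiv w_i^TPx_i,\qquad\phi_{i,d}(k)\equiv\binom kd\lambda_i^{k-d},\qquad\phi_{i,-1}\equiv0.
$$

Pascal's rule reads

$$
\phi_{i,d}(k+1)=\lambda_i\phi_{i,d}(k)+\phi_{i,d-1}(k).\tag{6}
$$

Since the $x_i$ are linearly independent and all $|\lambda_i|$ equal $\rho$, we have for $0\ne\gamma\in\mathbb C^r$

$$
\Big\|\sum_i\phi_{i,d}(k)\gamma_ix_i+o(k^d\rho^k)\Big\|\asymp k^d\rho^{k-d}\|\gamma\|,\tag{7}
$$

with constants independent of $\gamma$. The same holds with $w_i$ in place of $x_i$.

**Lemma A.1** *Let $d\ge0$ be an integer and $v_1,\dots,v_r\in\mathbb C^n$. If*

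$$
z_{k+1}=Az_k+\sum_i\phi_{i,d}(k)\,v_i+o(k^d\rho^k),
$$

*then*

$$
z_k=\sum_i\phi_{i,d+1}(k)\,(w_i^Tv_i)\,x_i+o(k^{d+1}\rho^k).
$$

*The same holds for $A^T$, with $x_i$ and $w_i$ interchanged.*

*Proof.* As $\lambda_i$ is simple, the range of $\lambda_iI-A$ is the kernel of $w_i^T$. Hence $v_i=(w_i^Tv_i)x_i+(\lambda_iI-A)c_i$ for some vector $c_i$. Consider the trial solution

$$
t_k\equiv\sum_i\big[\phi_{i,d+1}(k)\,(w_i^Tv_i)\,x_i+\phi_{i,d}(k)\,c_i\big].
$$

By (6),

$$
t_{k+1}-At_k=\sum_i\big[\phi_{i,d}(k)\,v_i+\phi_{i,d-1}(k)\,c_i\big].
$$

So $h_k\equiv z_k-t_k$ satisfies $h_{k+1}=Ah_k+s_k$ with $s_k=o(k^d\rho^k)$. By (2) we have $\|A^k\|\le C\rho^k$, and therefore

$$
\|h_k\|\le C\rho^k\Big(\|h_0\|+\sum_{j<k}\rho^{-j-1}\|s_j\|\Big)=o(k^{d+1}\rho^k).
$$

The terms $\phi_{i,d}(k)c_i$ of $t_k$ are also $o(k^{d+1}\rho^k)$, which proves the expansion. Finally, $A^T$ satisfies the same assumptions as $A$, with $x_i$ and $w_i$ interchanged. □

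**Lemma A.2** *Let $e_k=\sum_i\alpha_i\lambda_i^kx_i+o(\rho^k)$.*

1) *If $\bar e_{k+1}=A^T\bar e_k+Be_k+o(\rho^k)$, then*
$$\bar e_k=\sum_i\phi_{i,1}(k)\,\alpha_i\beta_i\,w_i+o(k\rho^k).$$

2) *If $g_{k+1}=Ag_k+Pe_k+o(\rho^k)$, then*
$$g_k=\sum_i\phi_{i,1}(k)\,\alpha_i\pi_i\,x_i+o(k\rho^k).$$

3) *If both recurrences hold and $\bar g_{k+1}=A^T\bar g_k+P^T\bar e_k+Bg_k+o(k\rho^k)$, then*
$$\bar g_k=\sum_i\phi_{i,2}(k)\,2\alpha_i\beta_i\pi_i\,w_i+o(k^2\rho^k).$$

*Proof.* Apply Lemma A.1 three times. For 1) take $d=0$ and $v_i=\alpha_iBx_i$. For 2) take $d=0$ and $v_i=\alpha_iPx_i$. For 3) insert the first two expansions and take $d=1$ and $v_i=\alpha_i(\beta_iP^Tw_i+\pi_iBx_i)$, so that $x_i^Tv_i=2\alpha_i\beta_i\pi_i$. □

**Theorem A.3** (Griewank and Kressner) *Let $A$ have spectral radius $0<\rho<1$, with all eigenvalues of modulus $\rho$ simple, and let*

$$
\begin{bmatrix}e_{k+1}\\\bar e_{k+1}\\g_{k+1}\\\bar g_{k+1}\end{bmatrix}
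=\begin{bmatrix}A&0&0&0\\B&A^T&0&0\\P&0&A&0\\H&P^T&B&A^T\end{bmatrix}
\begin{bmatrix}e_k\\\bar e_k\\g_k\\\bar g_k\end{bmatrix}.
$$

*Let the columns of $Y$ be a basis of the span of $w_1,\dots,w_r$, and fix $k$ with $Y^Te_k\ne0$. If all $\beta_i$ are nonzero, then as $j\to\infty$*

$$
\frac{\|e_{k+j}\|}{\|Y^Te_k\|}\asymp\rho^j,\qquad\frac{\|\bar e_{k+j}\|}{\|Y^Te_k\|}\asymp j\rho^{j-1}.\tag{8}
$$

*If all $\pi_i$ are nonzero as well, then*

$$
\frac{\|g_{k+j}\|}{\|Y^Te_k\|}\asymp j\rho^{j-1},\qquad\frac{\|\bar g_{k+j}\|}{\|Y^Te_k\|}\asymp j^2\rho^{j-2}.\tag{9}
$$

*The constants depend only on $A,B,P,Y$. The index from which the bounds hold may also depend on $H$ and on the four vectors at step $k$.*

*Proof.* We may take $k=0$. By (2), $e_j=A^je_0$ has the form required in Lemma A.2, with $\alpha_i=w_i^Te_0$. Since $He_j=O(\rho^j)=o(j\rho^j)$, all three parts of that lemma apply.

Now $Y^Te_0$ is the image of $\alpha$ under a fixed invertible matrix. Under the respective hypotheses, the norms of the coefficient vectors $(\alpha_i)$, $(\alpha_i\beta_i)$, $(\alpha_i\pi_i)$ and $(2\alpha_i\beta_i\pi_i)$ therefore lie between fixed positive multiples of $\|Y^Te_0\|$. So (7) gives (8) and (9). □

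We close by comparing the hypotheses with those of [7].

1) Estimate (8) involves only the first two block rows and is the conclusion of [7, Lemma A.1]. The hypotheses of that lemma say exactly that $\beta_i\ne0$, because for real vectors $a,b$
$$(a+\mathrm ib)^TB(a+\mathrm ib)=(a^TBa-b^TBb)+\mathrm i\,(a^TBb+b^TBa).$$

2) Estimates (8) and (9) together are the conclusion of [7, Lemma A.2]. The numbers $\beta_i$ and $\pi_i$ are those called $B_{11}$ and $P_{11}$ in its proof. They replace the printed conditions (5), under which the conclusion fails by Section 5. No condition on $H$ is needed.

## B. Bibliography

[1] Z. Benzaid and D. A. Lutz. Asymptotic representation of solutions of perturbed systems of linear difference equations. *Studies in Applied Mathematics*, 77:195–221, 1987.

[2] B. Christianson. Reverse accumulation and attractive fixed points. *Optimization Methods and Software*, 3:311–326, 1994.

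[3] S. Elaydi. *An Introduction to Difference Equations*. Springer, New York, third edition, 2005.

[4] S. Friedland and H. Schneider. The growth of powers of a nonnegative matrix. *SIAM J. Algebraic Discrete Methods*, 1(2):185–200, 1980.

[5] J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1:13–21, 1992.

[6] A. Griewank and C. Faure. Reduced functions, gradients and Hessians from fixed point iterations for state equations. *Numerical Algorithms*, 30(2):113–139, 2002.

[7] A. Griewank and D. Kressner. Time-lag in derivative convergence for fixed point iterations. *Revue ARIMA*, 3 (special issue CARI'04):87–102, 2005.

[8] A. Griewank and A. Ponomarenko. Time-lag in derivative convergence for fixed point iterations. Matheon preprint, Berlin, 2004.

[9] U. Krengel. *Ergodic Theorems*. De Gruyter, Berlin, 1985.

[10] S. Mehmood, F. Knoll, and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

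[11] D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa. The curse of unrolling: Rate of differentiating through optimization. arXiv:2209.13271, 2022.
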